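# The number of sites needed for parallel randomized sampling with small working sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Randomized sampling trains a support vector machine, or solves any LP-type problem of combinatorial dimension $\delta$, in $O(\delta\ln N)$ iterations, provided that each working set holds about $\delta^2$ of the $N$ vectors. This paper determines, for LP-type problems, how far parallel working sites can replace that quadratic size. (1) With working sets of size $r$, the number of sites needed to finish in polynomially many iterations is $\exp(\delta^2/r)$, up to logarithmic factors in the exponent. (2) The upper bound comes from an algorithm that samples whole candidate bases. (3) Below the threshold, superpolynomially many iterations can fail to reduce the number of violators by any fixed percentage below what one random sample guarantees. (4) For $r=\delta+1$, polynomially many iterations require $\exp(\Omega(\delta/\ln^2\delta))$ sites, far more than the total work of the known sequential algorithms.

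**Keywords** Randomized sampling · LP-type problem · Support vector machine · Parallel algorithm · Lower bound

## 1 Introduction

Large support vector machine (SVM) and support vector regression (SVR) problems are usually trained by decomposition. A solver is run on a small working set, the vectors that violate its solution are identified, and a new working set is chosen.

Sampling gives this scheme a convergence bound. Clarkson's algorithm [6], brought to SVM training by Balcázar et al. [1], takes $O(\delta\ln N)$ iterations on average with working sets of size $r=6\delta^2$. Lu and Roychowdhury [13] run it on $C$ working sites at once. They identify the condition $r\ge6\delta^2$ as its main restriction and ask whether it can be relaxed. Their analysis uses only that training is an LP-type problem.

We answer the question in that framework, for any number of sites. Let $C^*$ be the least number of sites that allows polynomially many iterations. For $\delta\le r\le\delta^2/\ln^4\delta$ we prove

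$$\Omega\!\left(\frac{\delta^2}{r\ln^2\delta}\right)\;\le\;\ln C^*\;\le\;O\!\left(\frac{\delta^2\ln\delta}{r}\right).\tag{1}$$

Up to logarithmic factors, the right condition is therefore $r\ln C\ge\delta^2$.

The closest earlier lower bound is due to Baligács, Disser and Mosis [2]. They show that finding the sink of an acyclic unique sink orientation of the $\delta$-cube, a special LP-type problem, takes $\delta^{\Omega(\log\delta)}$ vertex queries. For small $r$, no bound on the total number of queries can imply (1). Indeed, the subexponential algorithms [7,10,15], combined with Clarkson's, need only $\exp(O(\sqrt{\delta\ln\delta}))\ln N$ calls with $r=\delta+1$. By (1), that saving is inherently sequential.

Trade-offs between rounds and parallel calls are also known for boosting [11,14]. There the number of rounds is polynomial on both sides of the threshold, whereas here it becomes superpolynomial.

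Several ingredients have precedents. The algorithm combines halving [12] with the union bound of Occam's razor [3]. The lower bound uses certificates that contain one whole block and a short witness from every other block, a shape familiar from query complexity [9]. It hides small sets behind generic large ones, as in [17], and limits progress to one step per round, as in [16].

Sections 2 and 3 fix the problems and the model. Section 4 gives the algorithm, and Sect. 5 analyzes it. Section 6 proves the lower bound. Section 7 derives (1) and an SVM form of the hard instances. Sections 8 and 9 discuss the results and conclude.

## 2 Support vector machine and support vector regression

Let $\mathcal X$ index $N$ training vectors $v_x$ with targets $y_x$. The vectors may lie in a kernel feature space, and the bias is treated as a constant feature. The local problem on $G\subseteq\mathcal X$ is

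$$\text{minimize}\quad \tfrac12\|\theta\|_2^2+\gamma\sum_{x\in G}c_x(\theta).\tag{2}$$

Here $\gamma>0$, and $c_x\ge0$ is the hinge loss for SVM or the insensitive loss for SVR.

With $z_x=y_xv_x$, the hard-margin 1-norm SVM (cf. [4]) is

$$\text{minimize}\quad\|\theta\|_1\qquad\text{subject to}\quad z_x^T\theta\ge1,\quad x\in G.\tag{3}$$

## 3 Randomized sampling

### 3.1 The sampling lemma and LP-type problem

Let $\phi$ map the subsets of $\mathcal X$ to a totally ordered set. The *violators* of $G$ are

$$\mathcal V(G)=\{x\in\mathcal X\setminus G:\ \phi(G\cup\{x\})\ne\phi(G)\}.$$

The problem $(\mathcal X,\phi)$ is *LP-type* if two conditions hold for all $F\subseteq G$:

- *Monotonicity:* $\phi(F)\le\phi(G)$.
- *Locality:* $\phi(F)=\phi(G)$ implies $\mathcal V(F)=\mathcal V(G)$.

A *basis* of $G$ is an inclusion-minimal subset with the same value. The *combinatorial dimension* is the largest size of a basis of any subset. Throughout, $\delta$ is a known upper bound on it, and $N>r\ge\delta\ge5$.

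We use two known results. The sampling lemma [8] gives, for a uniformly random $r$-subset $R$,

$$\mathrm E\,|\mathcal V(R)|\le\delta\,\frac{N-r}{r+1}.\tag{4}$$

Clarkson's algorithm [5,6] finds a set without violators after computing $\mathcal V(R)$ for an expected $O(\delta\ln N)$ sets $R$ of size at most $6\delta^2$.

**Lemma 3.1** *Let $B^*$ be a basis of $\mathcal X$.*

*(a) If $A\cap\mathcal V(G)=\emptyset$, then $\phi(G\cup A)=\phi(G)$. In particular, $\mathcal V(G)=\emptyset$ if and only if $\phi(G)=\phi(\mathcal X)$.*

*(b) Every nonempty violator set meets $B^*$.*

*(c) There are at most $(N+1)^\delta$ distinct violator sets.*

*Proof* For (a), add the elements of $A$ one at a time. The value does not change at any step, so by locality neither does the violator set. For (b), apply (a) with $A=B^*$. For (c), every set has the same violators as each of its bases. □

### 3.2 LP-type problem modeling for SVM and SVR

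Let $\phi(G)$ be the optimal value of (2), and let $\theta_G$ be its unique minimizer. Monotonicity holds because losses are nonnegative. By uniqueness, $x\notin G$ is a violator exactly when $c_x(\theta_G)>0$. This is the Karush–Kuhn–Tucker test of [13].

If $F\subseteq G$ have equal values, then $\theta_F=\theta_G$ and the losses on $G\setminus F$ vanish. Locality follows.

### 3.3 Parallel working-set methods

In each iteration, an *$(r,C)$-method* chooses $C$ working sets of size at most $r$. For each chosen set $G$, it receives $\phi(G)$ and the whole set $\mathcal V(G)$. It may use randomness, unlimited memory and unlimited computation, but it sees the instance only through these answers. It finishes when some working set has no violator.

The weights, priorities and merging of [13] fit this model. A basis of a working set can be extracted by deleting elements one at a time. Asking for these bases as well costs at most a factor $r+1$ in iterations.

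## 4 Algorithm

The algorithm keeps a list of sets that might still contain a basis of $\mathcal X$. Put $s=\lfloor r/\delta\rfloor$.

**Initialization**

Let $\mathcal K$ be the list of all $\delta$-subsets of $\mathcal X$, called *candidates*.

**Iteration**

Repeat the following steps until $\mathcal K$ is empty.

1. Each site $p=1,\dots,C$ draws $s$ candidates from $\mathcal K$, uniformly and independently. Their union is its working set $G_p$.
2. Each site solves its local problem and obtains $\mathcal V(G_p)$.
3. Delete every candidate that is disjoint from at least one of the sets $\mathcal V(G_p)$.

Return a working set of the last iteration that has no violator.

**Property 4.1** *The list becomes empty exactly when some working set has no violator.*

An empty violator set deletes every candidate. A nonempty one never deletes a candidate containing $B^*$, by Lemma 3.1(b).

**Property 4.2** *Every candidate drawn by site $p$ is disjoint from $\mathcal V(G_p)$.*

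This holds because the candidate is a subset of $G_p$.

## 5 Proof of the average convergence rate

**Theorem 5.1** *If $C>16N^{8\delta^2/r}$, the algorithm takes at most $3\delta\ln N+5$ iterations on average.*

*Proof* Fix an iteration, and let $\mu$ be the uniform distribution on the current list. For a violator set $V$, let $D_V$ be the set of current candidates disjoint from $V$. Let $G$ be the random working set of one site, and put

$$U=\{B\in\mathcal K:\ \Pr[B\in D_{\mathcal V(G)}]<1/C\}.$$

We first show that $\mu(U)<1/2$. Suppose otherwise. Call $V$ *weak* if $\mu(U\cap D_V)\le4/C$. The mean of $\mu(U\cap D_{\mathcal V(G)})$ is below $1/C$. By Markov's inequality, $\mathcal V(G)$ is weak with probability at least $3/4$.

Also, with probability at least $1/2$, at least $s/2$ of the site's draws lie in $U$. By Property 4.2, all draws lie in $D_{\mathcal V(G)}$. So with probability at least $1/4$, there is a weak $V$ such that at least $s/2$ draws lie in $U\cap D_V$.

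For a fixed weak $V$, this event has probability at most

$$2^s(4/C)^{s/2}=(16/C)^{s/2}<N^{-2\delta},$$

since $s\ge r/(2\delta)$. By Lemma 3.1(c), the total probability is at most $(N+1)^\delta N^{-2\delta}<1/4$. This is a contradiction.

Every candidate outside $U$ is deleted with probability at least $1-(1-1/C)^C\ge1-1/e$. Hence the expected fraction of candidates that survive the iteration is at most $1-\frac12(1-1/e)<e^{-1/3}$.

The list is therefore nonempty after $t$ iterations with probability at most $\min\{1,N^\delta e^{-t/3}\}$. Summing over $t\ge0$ gives the bound. □

**Corollary 5.2** *If $C>16(6\delta^2)^{8\delta^2/r}$, some $(r,C)$-method takes $O(\delta^2\ln\delta\,\ln N)$ iterations on average.*

*Proof* Run Clarkson's algorithm. When it asks for $\mathcal V(R)$ with $r<|R|\le6\delta^2$, apply Theorem 5.1 to the restriction of $\phi$ to $R$. This yields a working set $G\subseteq R$ with $\phi(G)=\phi(R)$. By locality, $\mathcal V(R)=\mathcal V(G)$. □

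## 6 Proof of the lower bound

**Theorem 6.1** *Let $0<\varepsilon<1$, $r\ge10\delta/\varepsilon$ and $N\ge2r$. Let $L$ be a positive integer such that*

$$L^2\Lambda\le\frac{\varepsilon^2\delta^2}{600\,r},\qquad\text{where }\Lambda=\ln\!\big(4^LC\delta^2\ln N\big).\tag{5}$$

*Then there is a random LP-type problem on $N$ elements, of combinatorial dimension at most $\delta$, with the following property. For every $(r,C)$-method, with probability at least $1-2^{-L}$, every working set of the first $2^L-1$ iterations has at least*

$$(1-\varepsilon)\,\delta\,\frac{N-r}{r}$$

*violators.*

By (4), a single random sample already does almost as well.

The construction splits the elements into blocks and gives each block a counter with $2^L$ levels. The value of a working set is governed by its lowest counter. We show that, with high probability, an iteration raises the best level reached by at most one.

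### 6.1 Parameters and gates

Put $\rho=\varepsilon/10$ and define

$$b_j=\lfloor(1-2\rho)\delta\rfloor+j\lfloor\rho\delta/L\rfloor\qquad(0\le j\le L),$$

$$n=\Big\lfloor\frac r{b_0+1}\Big\rfloor+1,\qquad m=\lfloor N/n\rfloor,\qquad k=\lceil2L\Lambda/\rho\rceil.$$

Since $r\ge\delta/\rho$ and $\Lambda\ge1$, condition (5) gives $L\le\rho\delta$. Therefore

$$b_j-b_{j-1}\ge\frac{\rho\delta}{2L},\qquad b_L\le(1-\rho)\delta.\tag{6}$$

Next, $n\le r/((1-2\rho)\delta)+1$ and $k\le3L\Lambda/\rho$. Together with (5), these give

$$n\le(1+4\rho)\frac r\delta,\qquad nLk\le\frac{2r}{\delta}\cdot\frac{3L^2\Lambda}{\rho}\le\rho\delta.\tag{7}$$

In particular, $2\le k\le b_0$ and $m\ge\delta>b_L$.

Choose disjoint blocks $\mathcal X_1,\dots,\mathcal X_n$ of size $m$. Leftover elements will have no effect on $\phi$. Write $G_i=G\cap\mathcal X_i$. Since $n(b_0+1)>r$, every working set has a block with $|G_i|\le b_0$.

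The next lemma is the usual random construction of a Turán system.

**Lemma 6.2** *For $1\le j\le L$, there is a random family of $k$-subsets of a block with two properties.*

*(a) Every set of at least $b_j$ elements of the block always contains a member.*

*(b) Each fixed set of at most $b_{j-1}$ elements contains a member with probability at most $\eta=1/(4^LC\delta)$.*

*Proof* Write $b=b_j$, $a=b_{j-1}$ and $q=\binom bk/\binom mk$. Draw $\lceil b\ln m/q\rceil$ independent uniform $k$-subsets. A given $b$-set contains none of them with probability at most $m^{-b}$. There are fewer than $m^b$ such sets, so some outcome satisfies (a).

Fix that outcome and apply a uniformly random permutation of the block. By a union bound and (6), the probability in (b) is at most

$$(b\ln m+1)\frac{\binom ak}{\binom bk}\le\delta\ln N\,(a/b)^k\le\delta\ln N\;e^{-k\rho/(2L)}\le\delta\ln N\;e^{-\Lambda}=\eta.\qquad\square$$

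We call such a family a *gate of height $j$*. A set *opens* the gate if it contains a member.

### 6.2 LP-type problem modeling

Take the complete binary tree with leaves $0,\dots,2^L-1$ from left to right. Number each internal node by the first leaf of its right subtree. Thus a node $g$ of height $j$ has the leaves $[g-2^{j-1},g)$ on its left and $[g,g+2^{j-1})$ on its right.

For every block and every internal node, draw an independent gate of the node's height. For $S\subseteq\mathcal X_i$, descend from the root, turning right exactly when $S$ opens the gate of block $i$ at the current node. The leaf reached is the *level* $\ell_i(S)$.

**Property 6.3** *The level is monotone in $S$. Every $S$ has a subset of size at most $Lk$ with the same level. If $\ell_i(S)<2^L-1$, then $|S|<b_L$.*

*Proof* Where the descents of $S\subseteq S'$ first separate, $S'$ turns right. For the second claim, keep one member contained in $S$ from each gate at which the descent turns right. The other gates on the path stay closed. For the third claim, some gate is closed, so Lemma 6.2(a) applies. □

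For $G\subseteq\mathcal X$, let $(\tau,i)$ be the lexicographically smallest of the pairs $(\ell_h(G_h),h)$, $1\le h\le n$. Define

$$\phi(G)=\begin{cases}(\tau,\ i,\ |G_i|)&\text{if }\tau<2^L-1,\\ \infty&\text{otherwise,}\end{cases}\tag{8}$$

with triples ordered lexicographically.

**Lemma 6.4** *The problem $(\mathcal X,\phi)$ is LP-type, with combinatorial dimension at most $\delta$. If $\phi(G)=(\tau,i,|G_i|)$, then*

$$\mathcal V(G)=\mathcal X_i\setminus G\qquad\text{and}\qquad|\mathcal V(G)|\ge(1-\varepsilon)\,\delta\,\frac{N-r}{r}.\tag{9}$$

*Proof* Adding elements cannot decrease $(\tau,i)$. If that pair is unchanged, it cannot decrease $|G_i|$. So $\phi$ is monotone.

Let $\phi(G)$ be finite. A new element of $\mathcal X_i$ raises either the pair or the count. An element outside $\mathcal X_i$ can only raise a pair that was not the smallest. This proves the formula for $\mathcal V(G)$.

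Sets $F\subseteq G$ of equal finite value have the same $i$ and satisfy $F_i=G_i$, so they have the same violators. Sets of value $\infty$ have no violators. This proves locality.

For any $G$, keep in each block the subset supplied by Property 6.3. If $\phi(G)$ is finite, also keep all of $G_i$. The value is unchanged, and at most $b_L+nLk\le\delta$ elements remain. Applying this to a basis shows that the basis has at most $\delta$ elements.

Finally, $|G_i|<b_L$, so (7) and $N\le2(N-r)$ give

$$|\mathcal V(G)|\ge\frac Nn-\delta\ge\frac\delta r\big((1-4\rho)N-r\big)\ge(1-8\rho)\,\delta\,\frac{N-r}{r}.\qquad\square$$

### 6.3 One level per iteration

Define the *truncated level* $\ell_i^t(S)$ by the same descent, with all gates numbered above $t$ treated as closed. It depends only on gates numbered at most $t$.

Closing gates cannot raise the level, so $\ell_i^t(S)\le\ell_i(S)$. The leaf reached is the number of the last node at which the descent turns right, or $0$ if there is none. Hence $\ell_i^t(S)\le t$.

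The next lemma is the main step. It says that a set is either too small to open a later gate on its path, or has already reached level $t$ without one.

**Lemma 6.5** *Fix all gates numbered at most $t$, and fix $S\subseteq\mathcal X_i$. If $|S|\le b_0$ or $\ell_i^t(S)<t$, then $\ell_i(S)=\ell_i^t(S)$ except with probability at most $L\eta$ over the remaining gates.*

*Proof* The truncated path is fixed. The true descent leaves it only if $S$ opens the gate at some node $g>t$ on this path. There are at most $L$ such nodes. By Lemma 6.2(b), it suffices to show that $|S|\le b_{j-1}$, where $j$ is the height of $g$.

This is immediate if $|S|\le b_0$. Otherwise let $u=\ell_i^t(S)<t$. The truncated path turns left at $g$, and $u<t<g$. So both leaves $u$ and $t$ lie in the left subtree of $g$.

Their lowest common ancestor $g'$ therefore has height $j'<j$ and satisfies $u<g'\le t$. The path to $u$ turns left at $g'$. Since $g'\le t$, its gate is unaffected by truncation, so $S$ really fails to open it. Lemma 6.2(a) gives $|S|<b_{j'}\le b_{j-1}$. □

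*Proof of Theorem 6.1* Fix the random choices of the method. Consider a simulated run in which iteration $t$ is answered by (8) and the violator formula in (9), with $\ell_i^t$ in place of $\ell_i$. The value $\infty$ is reported with no violators. In this run, the working sets of iteration $t$ depend only on gates numbered at most $t-1$.

Let $G$ be one of these working sets, where $1\le t\le2^L-1$. Choose the first block $h$ with $|G_h|\le b_0$. Apply Lemma 6.5 to this block with parameter $t-1$, and to every block with parameter $t$. Except with probability $(n+1)L\eta\le\delta\eta$, both of the following hold:

1. $\ell_h(G_h)\le t-1$.
2. $\ell_i(G_i)=\ell_i^t(G_i)$ for every block with $\ell_i^t(G_i)<t$.

By the first statement, block $h$ is among the blocks covered by the second. Every block not covered has $\ell_i(G_i)\ge\ell_i^t(G_i)=t$. So the true and truncated levels give the same smallest pair $(\tau,i)$, and $\tau<t$. The simulated answer is thus the true answer, and $\phi(G)$ is finite.

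There are fewer than $2^LC$ working sets. The probability of any exception is therefore at most $2^LC\delta\eta=2^{-L}$. If none occurs, the real and simulated runs coincide by induction on $t$, and (9) applies to every working set. □

## 7 Applications

### 7.1 The trade-off between sites and working sets

Let $\delta\le r\le\delta^2$ and put $\lambda=\delta^2/r$. Every $(r,C)$-method is also a $(20r,C)$-method. Apply Theorem 6.1 with working-set size $20r$, $N=40r$ and $\varepsilon=1/2$. Then $\Lambda\le2L+4\ln(C\delta)$. Hence, whenever

$$L^2\big(2L+4\ln(C\delta)\big)\le\lambda/48000,\tag{10}$$

every $(r,C)$-method needs at least $2^{L-1}$ iterations on average on some instance.

**Theorem 7.1** *Fix $a\ge3$. Let $C^*$ be the least $C$ for which some $(r,C)$-method solves every LP-type problem of combinatorial dimension at most $\delta$ in an expected $(\delta\ln N)^a$ iterations or fewer. Then (1) holds for all large $\delta$ and all $\delta\le r\le\delta^2/\ln^4\delta$, with constants depending only on $a$.*

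*Proof* Corollary 5.2 gives the upper bound. For the lower bound, take the least $L$ with $2^{L-1}>(\delta\ln(40r))^a$. Then $L=O(\ln\delta)$, and (10) must fail for $C=C^*$. So

$$4\ln(C^*\delta)>\frac{\lambda}{48000L^2}-2L.$$

Since $\lambda\ge\ln^4\delta$, it follows that $\ln C^*=\Omega(\lambda/\ln^2\delta)$. □

**Corollary 7.2** *Fix $0<\beta\le1/3$. With working sets of size $\delta+1$ and at most $\exp(\delta^{1-2\beta})$ sites, every method needs $\exp(\Omega(\delta^\beta))$ iterations on average on some instance.*

*Proof* Condition (10) holds with $L$ equal to a small multiple of $\delta^\beta$. □

By Sect. 3.3, the corollary also covers algorithms built from the standard primitives, violation tests and basis computations. For example, $\exp(\delta^{0.9})$ processors still need $\exp(\Omega(\delta^{0.05}))$ rounds. Yet one processor solves the same instances in $\exp(O(\sqrt{\delta\ln\delta}))$ steps.

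### 7.2 The hard instances as training problems

**Proposition 7.3** *For each instance of Sect. 6, there are training vectors for (3) with the following property. On every nonempty $G$, the optimal value is a fixed increasing function of $\phi(G)$. Moreover, some optimal classifier has margin $0$ on $\mathcal V(G)$ and margin $1$ elsewhere.*

*Proof* Choose a strictly increasing map $f$ from the possible values in (8) to $[1,1+1/N]$. Define a norm on $\mathbf R^{\mathcal X}$ by

$$\|u\|=\max_{\emptyset\ne A\subseteq\mathcal X}\frac{f(\phi(A))}{|A|}\Big|\sum_{x\in A}u_x\Big|.$$

Its unit ball is a symmetric polytope. Let $Z$ have the vertices of this polytope as columns, and let $z_x^T$ be its rows. Then $\|u\|=\min\{\|\theta\|_1:Z\theta=u\}$. So (3) minimizes $\|u\|$ subject to $u_x\ge1$ on $G$.

Taking $A=G$ shows that the minimum is at least $f(\phi(G))$. Now let $u$ be the indicator of $\mathcal X\setminus\mathcal V(G)$. A set $A$ disjoint from $\mathcal V(G)$ contributes at most $f(\phi(G))$, by Lemma 3.1(a). Any other set contributes at most $(1+1/N)(1-1/N)<1$. Thus $u$ is optimal. □

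Every local problem of this SVM has the same value as one of its subproblems on at most $\delta$ vectors. With an exact solver that returns the optimum above, the objective and all $N$ margins reveal only $\phi(G)$ and $\mathcal V(G)$. The lower bounds therefore hold for 1-norm SVM training methods that select working sets from objective values and margins.

## 8 Discussion

The results count solver calls and iterations. The algorithm of Sect. 4 applies to SVM and SVR with any kernel, but its coordinator maintains an exponentially long list. It establishes tightness and is not proposed as a practical trainer.

The lower bound applies to every method that relies only on the LP-type properties. Its instances are degenerate, in that a set may have many bases, and their SVM form has very many features. We do not claim the bound for the particular problem (2), or for methods that inspect coordinates.

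Two quantitative questions remain. The two sides of (1) differ by a factor $O(\ln^3\delta)$. The exact number of iterations far below the threshold is also unknown.

## 9 Conclusions

For general LP-type problems, $C$ sites can reduce the quadratic working-set size by a factor of about $\ln C$ and no more, if the number of iterations is to stay polynomial. Above this threshold, sampling candidate bases converges in polynomially many iterations. Below it, superpolynomially many iterations may yield essentially no fewer violators than the first random sample. Any larger saving for SVM or SVR must use structure beyond the LP-type model.

## References

1. Balcázar J, Dai Y, Tanaka J, Watanabe O (2001) Provably fast training algorithms for support vector machines. In: ICDM
2. Baligács J, Disser Y, Mosis N (2026) Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748
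3. Blumer A, Ehrenfeucht A, Haussler D, Warmuth M (1987) Occam's razor. Inf Process Lett 24:377–380
4. Bradley P, Mangasarian O (1998) Feature selection via concave minimization and support vector machines. In: ICML
5. Brise Y, Gärtner B (2011) Clarkson's algorithm for violator spaces. Comput Geom 44:70–81
6. Clarkson K (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42:488–499
7. Gärtner B (1995) A subexponential algorithm for abstract optimization problems. SIAM J Comput 24:1018–1035
8. Gärtner B, Welzl E (2001) A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput Geom 25:569–590
9. Göös M, Pitassi T, Watson T (2015) Deterministic communication vs. partition number. In: FOCS
10. Kalai G (1992) A subexponential randomized simplex algorithm. In: STOC
11. Karbasi A, Larsen KG (2023) The impossibility of parallelizing boosting. arXiv:2301.09627
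12. Littlestone N (1988) Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach Learn 2:285–318
13. Lu Y, Roychowdhury V (2008) Parallel randomized sampling for support vector machine (SVM) and support vector regression (SVR). Knowl Inf Syst 14:233–247
14. Lyu X, Wu H, Yang J (2024) The cost of parallelizing boosting. arXiv:2402.15145
15. Matoušek J, Sharir M, Welzl E (1996) A subexponential bound for linear programming. Algorithmica 16:498–516
16. Nemirovski A (1994) On parallel complexity of nonsmooth convex optimization. J Complexity 10:451–463
17. Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. SIAM J Comput 40:1715–1737
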